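# The Price of Efficient Sampling in Two-Timescale Stochastic Approximation: Sharp Trade-offs between Covariance and Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The central limit theorem of Hu, Doshi and Eun shows that a more efficient Markov sampler lowers the limiting covariance of two-timescale stochastic approximation (TTSA). The covariance is zero for shuffling, which never mixes. We determine how far it can be lowered by a sampler that does mix, allowing non-reversibility and any finite amount of memory. For $N$ equally weighted data points and mixing time $\tau$, the best factor of improvement over i.i.d. sampling that holds for all problems is $1+\Theta(\tau/N)$, with absolute constants. For arbitrary weights $\mu$ and pseudo-spectral gap $\delta\to0$, it is $(4\pi^2+o(1))\mu_{\min}(1-\mu_{\min})/\delta$, and a token attains it on every connected network. For generic weights, the attainable rescaled covariances are exactly the Gram matrices of lattice sphere packings. Finally, we characterize the best sampler for each individual equally weighted problem by a Diophantine quantity. For almost every problem with $d<N$ slow coordinates, the optimal limiting variance is $\tau^{1-2(N-1)/d+o(1)}$.

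## 1 INTRODUCTION

Two-timescale stochastic approximation looks for a common zero $(x^*,y^*)$ of two averaged fields

$$\bar h_j(x,y)=\sum_{i=1}^N\mu_i\,h_j(x,y,i),\qquad j=1,2,$$

while reading one of $N\ge2$ data points per step. Here $\mu$ is a probability vector with positive entries. The iterates $x_n\in\mathbb R^{d_1}$ and $y_n\in\mathbb R^{d_2}$ follow

$$\begin{aligned}x_{n+1}&=x_n+\beta_{n+1}h_1(x_n,y_n,\ell(\xi_{n+1})),\\ y_{n+1}&=y_n+\gamma_{n+1}h_2(x_n,y_n,\ell(\xi_{n+1})),\end{aligned}\tag{1}$$

where $\{\xi_n\}$ is a Markov chain and $\ell(\xi)$ is the data point read in state $\xi$. The state may hold extra memory, such as the previous node of a non-backtracking walk.

Hu, Doshi and Eun (2024a) established a central limit theorem (CLT) for (1) and used it to treat the sampler as a design variable. By their Proposition 3.2, a more efficient sampler lowers the limiting covariances of both iterates, whatever the problem. They contrast this criterion with finite-time analyses, which judge a sampler by how quickly it mixes.

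Their ordering leaves the size of the possible gain open. Independent sampling mixes in one step and has covariance of order one. Shuffling has covariance zero, but its Markov representation is periodic. Could a cleverly designed chain, with enough memory, have both advantages? We prove that it cannot, and we find the optimal compromise.

**Table 1.** Relations between efficiency and mixing. The speedup $s$ is the worst-case factor of improvement over i.i.d. sampling, and $\gamma_{\rm ps}$ is the pseudo-spectral gap.

| Work | Processes | Conclusion |
|---|---|---|
| Classical spectral formula | reversible chains | $s=O(t_{\rm mix})$ |
| Aizenman et al. (2001) | stationary point processes | bounded fluctuations force a periodic component |
| Paulin (2015) | ergodic chains | $s\ge\gamma_{\rm ps}/4$ |
| Hu et al. (2022, 2024a) | shuffling | $s=\infty$, without mixing |
| This paper | all finite ergodic chains | optimal $s=1+\Theta(t_{\rm mix}/N)$ for uniform $\mu$; exact constant as $\gamma_{\rm ps}\to0$ |

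### 1.1 Related Works

**Limit Theory for TTSA:** Wang and Zhang (2026) extended the CLT to fields that are regular only near the equilibrium. Sarkar and Aggarwal (2026) proved lower bounds caused by nonlinear coupling. Finite-time bounds such as that of Doan (2021) depend on the sampler through its mixing time. These works take the noise process as given, whereas we optimize over it.

**Efficiency of Markov Samplers:** Efficiency ordering comes from Monte Carlo theory (Mira, 2001), and Hu et al. (2022) brought it to SGD. For reversible chains, the spectral formula for the asymptotic variance gives the first row of Table 1; see Neal and Rosenthal (2023). Frigessi et al. (1992) found spectrally optimal reversible chains on a fixed state space. Neal (2004) and Gagnon and Maire (2024) compare non-reversible lifts with their reversible counterparts, and Chen et al. (1999) limit how much lifting can accelerate mixing. Lu et al. (2022) adapt the order of the data to the gradients, with no mixing constraint. We know of no earlier matching bounds on efficiency at a given mixing rate for chains with unrestricted memory.

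**Integer-Valued Processes:** Aizenman et al. (2001) showed that bounded count fluctuations force a periodic component. Borichev et al. (2017) prove related spectral results. From the former we borrow the idea of reducing a stationary antiderivative modulo one. Our Lemma 2.2 makes it quantitative for Markov chains, with the optimal leading constant. The link between phase diffusion and loss of coherence is also familiar from the physics of noisy oscillators. Our matching construction carries rounding errors forward, as in sigma-delta modulation (Gray, 1987).

### 1.2 Our Contributions

We prove three lower bounds on the covariance, each with a matching construction.

- Theorem 2.3 gives the order of the optimal speedup for every $N$ and every mixing time. Any constant-factor gain over i.i.d. sampling on all problems requires mixing time $\Omega(N)$.
- Theorem 2.4 gives the exact constant for small pseudo-spectral gap. For generic weights it gives the entire set of attainable covariance matrices.
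- Theorem 2.5 treats samplers designed for one known problem, and it applies to every problem with equal weights.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\le_L$ for the Loewner order, $e_i$ for the coordinate vectors and $\mathrm i$ for the imaginary unit. Let $[N]=\{1,\dots,N\}$ and $m=N-1$. A prime denotes the first $m$ coordinates of a vector in $\mathbb R^N$, or the upper-left $m\times m$ block of a matrix. The matrix $D\in\mathbb R^{N\times m}$ has columns $e_i-e_N$.

## 2 MAIN RESULTS

Section 2.1 sets up the optimization over samplers. Section 2.2 explains the obstruction, and Section 2.3 states the trade-offs. All proofs are in the supplementary materials.

### 2.1 Key Assumptions and Limiting Covariances

**A1.** The step sizes are $\beta_n=(n+1)^{-b}$ and $\gamma_n=(n+1)^{-a}$ with $1/2<a<b\le1$. Let $Q_{jk}$ be the blocks of the Jacobian of $(\bar h_1,\bar h_2)$ at $(x^*,y^*)$. Both $Q_{22}$ and
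$$K=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}+\tfrac12\mathbb 1_{\{b=1\}}I$$
are Hurwitz.

**A2.** The chain $\{\xi_n\}$ is irreducible and aperiodic on a finite set $\Xi$, with kernel $P$ and stationary law $\nu$. The label map $\ell:\Xi\to[N]$ sends $\nu$ to $\mu$.

A *sampler* is a triple $(\Xi,P,\ell)$ satisfying (A2). There is no bound on $|\Xi|$. A sampler is a *token* on a graph with vertex set $[N]$ if consecutive labels are always equal or adjacent. Kernels that depend on the iterates are discussed in Section 3.3.

With $S_t=\sum_{n=1}^te_{\ell(\xi_n)}$, define the sampling covariance

$$\Sigma=\lim_{t\to\infty}t^{-1}\,\mathbb E[(S_t-t\mu)(S_t-t\mu)^T].$$

It does not depend on the initial law. Since $\Sigma\mathbf 1=0$, we have $\Sigma=D\Sigma'D^T$. Independent sampling gives $\Sigma_0=\operatorname{diag}(\mu)-\mu\mu^T$.

Define the noise matrices $G_x,G_y$ by their columns:

$$G_ye_i=h_2(x^*,y^*,i),\qquad G_xe_i=h_1(x^*,y^*,i)-Q_{12}Q_{22}^{-1}G_ye_i.$$

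Both annihilate $\mu$. Under further regularity and stability conditions, Theorem 2.2 of Hu et al. (2024a) states that $\beta_n^{-1/2}(x_n-x^*)$ and $\gamma_n^{-1/2}(y_n-y^*)$ converge to independent centered Gaussians with covariances

$$V_x=\int_0^\infty e^{tK}G_x\Sigma G_x^Te^{tK^T}dt,\qquad V_y=\int_0^\infty e^{tQ_{22}}G_y\Sigma G_y^Te^{tQ_{22}^T}dt.\tag{2}$$

Our results concern the matrices (2) and need only (A1) and (A2). Whenever the CLT holds, Fatou's lemma gives $\liminf_n\beta_n^{-1}\mathbb E\|x_n-x^*\|^2\ge\operatorname{tr}V_x$. The lower bounds therefore also apply to the mean square error.

**Definition 2.1 (Speedup).** The *speedup* of a sampler is $s=\sup\{r\ge0:r\Sigma\le_L\Sigma_0\}$.

By (2), both covariances are at most $1/s$ times their i.i.d. values on every problem. No larger factor works, because for the mean estimation problem

$$h_1(x,y,i)=e_i-\mu-x,\qquad h_2(x,y,i)=e_i-\mu-y,\tag{3}$$

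both $V_x$ and $V_y$ are fixed positive multiples of $\Sigma$.

We use two standard measures of mixing. Let $\Delta(t)=\max_\xi\|P^t(\xi,\cdot)-\nu\|_{\rm TV}$, and let $\rho(t)$ be the norm of $P^t$ on mean-zero functions in $L^2(\nu)$. Then

$$t_{\rm mix}=\min\{t:\Delta(t)\le\tfrac14\},\qquad\gamma_{\rm ps}=\max_{t\ge1}\frac{1-\rho(t)^2}{t}.$$

The pseudo-spectral gap $\gamma_{\rm ps}$ is due to Paulin (2015). It satisfies $\gamma_{\rm ps}\ge1/(2t_{\rm mix})$.

### 2.2 Overview of the Analysis

Visit counts are integers, while their target $t\mu$ moves by fractional amounts. A sampler with small covariance must remember how far each count lags behind its target. Modulo one, this lag advances by $\mu$ at every step, up to a martingale increment of covariance $\Sigma$. The state of an efficient sampler thus contains an accurate clock, and the chain cannot mix until that clock has lost its phase.

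**Lemma 2.2 (Covariance–Mixing Inequality).** *For every sampler and every $k\in\mathbb Z^N$ with $k^T\mu\notin\mathbb Z$,*

$$k^T\Sigma k\ \ge\ \left(\frac{4\pi^2}{\gamma_{\rm ps}}+\frac{\pi^2}{|\sin(\pi k^T\mu)|}\right)^{-1}.\tag{4}$$

The proof is in Appendix A.1. Each integer vector $k$ gives one constraint. To meet all of them at once, we let the lag perform a random walk on a torus and round its motion to visit counts. The slow modes of the resulting chain are the characters of the torus, which are indexed by the same integer vectors.

### 2.3 Sharp Trade-offs between Covariance and Mixing

**Theorem 2.3 (Optimal Speedup at a Given Mixing Time).** *Let $\mu$ be uniform and let $\tau\ge1$ be an integer. Every sampler with $t_{\rm mix}\le\tau$ satisfies*

$$s\ \le\ \frac{\operatorname{tr}\Sigma_0}{\operatorname{tr}\Sigma}\ \le\ 1+\frac{205\,\tau}{N-1}.$$

*Some sampler with $t_{\rm mix}\le\tau$ satisfies*

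$$s\ \ge\ 1+\frac{2\tau}{3(N-1)}.$$

Because the first bound controls the trace, the single problem (3) is hard for every sampler. The matching sampler is random reshuffling that abandons its epoch with probability of order $1/\tau$ at each step. The proof is in Appendix A.2.

For the exact result, define

$$\mathcal R=\{A\in\mathbb R^{m\times m}\text{ positive semidefinite}:\ k^TAk\ge1\text{ for all }k\in\mathbb Z^m\setminus\{0\}\}.$$

This is the polyhedron of Ryshkov (1970). Its elements are the Gram matrices of lattices with minimum distance at least one.

**Theorem 2.4 (Exact Frontier).** *Fix any connected graph on $[N]$.*

*(i) For every $\mu$ and every $A\in\mathcal R$, there are tokens on this graph, indexed by small $\delta>0$, such that $\gamma_{\rm ps}\ge\delta$ and $4\pi^2\Sigma'/\delta\to A$ as $\delta\to0$.*

*(ii) Suppose $\mu_1,\dots,\mu_N$ are linearly independent over $\mathbb Q$. If a sequence of samplers satisfies $\gamma_{\rm ps}\ge\delta$ and $4\pi^2\Sigma'/\delta\to A$ along a sequence $\delta\to0$, then $A\in\mathcal R$.*

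*(iii) For every $\mu$, as $\delta\to0$,*

$$\sup\{s:\gamma_{\rm ps}\ge\delta\}=(1+o(1))\,\frac{4\pi^2\mu_{\min}(1-\mu_{\min})}{\delta}.$$

*This holds whether the supremum is over all samplers or over tokens on the graph.*

The hypothesis in (ii) holds for almost every $\mu$. Part (iii) includes uniform weights and shows that $4\pi^2$ in (4) is optimal. The proof is in Appendix A.3.

A sampler built for one problem needs small covariance only in the directions that this problem sees. By (2),

$$\operatorname{tr}V_x=\operatorname{tr}(G\Sigma G^T),\qquad G=\Big(\int_0^\infty e^{tK^T}e^{tK}dt\Big)^{1/2}G_x,\tag{5}$$

and $\operatorname{tr}V_y$ has the same form. For any matrix $G$ with $G\mu=0$ and any $R\ge1$, put

$$\begin{aligned}\mathcal E_G(\tau)&=\inf\{\operatorname{tr}(G\Sigma G^T):\ t_{\rm mix}\le\tau\},\\ \psi_G(R)&=\min\{\|Gv\|:\ v\in\mathbb Z^N,\ \mathbf 1^Tv=1,\ \|v\|_\infty\le R\}.\end{aligned}$$

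Thus $\psi_G$ is the least noise incurred by changing the visit counts so that a schedule becomes one step longer.

**Theorem 2.5 (Optimal Sampler for Each Problem).** *There is an absolute constant $C$ such that, for uniform $\mu$, every $G$ with $G\mu=0$ and every integer $\tau\ge1$,*

$$\mathcal E_G(CN^2\tau)\ \le\ \frac{\psi_G(\tau+1)^2}{\tau}\ \le\ 12\,\mathcal E_G(\tau).$$

*The first inequality is achieved by a token on any connected graph.*

The proof is in Appendix A.4.

## 3 APPLICATIONS

### 3.1 Limits of Performance Ordering

For equal weights, Theorem 2.3 shows that samplers with $t_{\rm mix}=o(N)$ have speedup at most $1+o(1)$. Non-backtracking and longer memory can improve on a simple random walk. While they mix this quickly, however, they cannot beat independent sampling by a constant factor on all problems.

The theorem also quantifies the disagreement between the CLT and bounds based on mixing. Suppose a bound multiplies the i.i.d. error by $t_{\rm mix}$. For a sampler with speedup $s>1$, it overstates the limiting variance by a factor of at least

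$$s\,t_{\rm mix}\ge s(s-1)(N-1)/205.$$

For generic weights, the choice of a sampler with small gap reduces to linear optimization over $\mathcal R$.

**Proposition 3.1.** *Suppose the entries of $\mu$ are linearly independent over $\mathbb Q$ and $G_x$ has rank $N-1$. With $G$ as in (5), as $\delta\to0$,*

$$\inf\{\operatorname{tr}V_x:\gamma_{\rm ps}\ge\delta\}=(1+o(1))\frac{\delta}{4\pi^2}\min_{A\in\mathcal R}\operatorname{tr}(GDAD^TG^T).$$

Suppose in addition that $d_1=N-1$ and that $K$ is a multiple of the identity. Then $\det V_x$ is a fixed multiple of $\det\Sigma'$. Among the limits in Theorem 2.4, the confidence ellipsoid of least volume is therefore obtained by minimizing $\det A$ over $\mathcal R$. This is the lattice sphere packing problem in dimension $N-1$. The optimal sampler comes from $E_8$ when $N=9$ (Blichfeldt, 1935) and from the Leech lattice when $N=25$ (Cohn and Kumar, 2009).

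### 3.2 Samplers Tuned to One Problem

**Proposition 3.2.** *Let $\mu$ be uniform.*

*(i) Some sampler has $V_x=0$ if and only if $G_xv=0$ for some $v\in\mathbb Z^N$ with $\mathbf 1^Tv=1$.*

*(ii) Let $d=\min\{d_1,N-1\}$. For Lebesgue-almost every $G_x$ with $G_x\mu=0$, and every Hurwitz $K$,*

$$\inf\{\operatorname{tr}V_x:t_{\rm mix}\le\tau\}=\tau^{\,1-2(N-1)/d+o(1)}\qquad(\tau\to\infty).$$

*The same statements hold for $V_y$, with $G_y$, $d_2$ and $Q_{22}$.*

Both propositions are proved in Appendix A.5.

For momentum SGD, $h_1=y$ and $h_2=-\nabla F(x,i)-y$, so the columns of $-G_x$ are the gradients at the optimum. Consider one parameter and three data points:

- Gradients $(1,-1,0)$ allow $V_x=0$ with a finite mixing time.
- Gradients $(1,1,-2)$ give $\psi_{G_x}\equiv1$, so the optimal variance is $\Theta(1/\tau)$.
- Almost every triple of gradients summing to zero gives $\tau^{-3+o(1)}$.

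The constructions behind these rates use the gradients at the optimum, so they serve as benchmarks. The lower bounds hold even for a designer who has this information.

### 3.3 Controlled Markovian Noise

Hu et al. (2024a) also allow a kernel $P[x,y]$, for which $\Sigma$ is computed under $P[x^*,y^*]$. If the stationary label law equals $\mu$ for all $(x,y)$, the mean fields do not change. All our bounds then apply, with mixing measured for $P[x^*,y^*]$.

This restriction matters for the slow iterate. Take $y\in\mathbb R^m$, $h_2=(e_i-\mu)'$ and $h_1=e_i-\mu-x$. Draw the next label with probabilities proportional to $\mu_ie^{-y_i}$, where $y_N=0$. Every frozen kernel is i.i.d., and $Q_{22}=-\Sigma_0'$. Since $h_1=Dh_2-x$, we have $Q_{12}=DQ_{22}$. Hence $G_x=0$, and (2) gives $V_x=0$. Here the long memory is stored in $y$, as in the self-repellent sampling of Hu et al. (2024b).

Such feedback leaves $G_y$ unchanged. The Lyapunov equation for $V_y$ still gives $\operatorname{tr}V_y\ge\operatorname{tr}(G_y\Sigma G_y^T)/(2\|Q_{22}\|)$, so our bounds on $\Sigma$ continue to constrain the fast iterate.

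## 4 CONCLUSION

Beyond the i.i.d. level, performance ordering in TTSA is limited by mixing, because visit counts are integers. We found the order of the optimal gain for every dataset size, its exact constant for small pseudo-spectral gap, and its dependence on the individual problem. We have not determined the full covariance region for rationally dependent weights, or the best dependence on $N$ in Theorem 2.5.

# Supplementary Materials

Chains start from $\nu$ unless stated otherwise. The standard facts (F1)–(F4) used below are collected in Appendix A.6.

## A.1 Proof of Lemma 2.2

Define

$$u(\xi)=\sum_{n\ge1}\mathbb E[e_{\ell(\xi_n)}-\mu\mid\xi_0=\xi],$$

which converges by (A2). Since $u(\xi_0)=\mathbb E[e_{\ell(\xi_1)}-\mu+u(\xi_1)\mid\xi_0]$, the process

$$M_t=S_t-t\mu+u(\xi_t)-u(\xi_0)\tag{6}$$

is a martingale with stationary increments. As $u$ is bounded, $\mathbb E[M_tM_t^T]=t\Sigma$.

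Put $\theta=k^T\mu$, $\sigma^2=k^T\Sigma k$ and $f=\exp(2\pi\mathrm i\,k^Tu)$. Let $\alpha=|\nu(f)|\le1$. Because $k^TS_t$ is an integer, (6) gives

$$f(\xi_t)=f(\xi_0)\,e^{2\pi\mathrm it\theta}\,e^{2\pi\mathrm i\,k^TM_t}.\tag{7}$$

**The phase decorrelates slowly.** If $\tilde Z$ is an independent copy of a real random variable $Z$, then

$$|\mathbb Ee^{2\pi\mathrm iZ}|^2=\mathbb E\cos\big(2\pi(Z-\tilde Z)\big)\ge1-4\pi^2\operatorname{Var}Z.$$

Apply this to $k^TM_t$ conditionally on $\xi_0$, and average over $\xi_0$. By (7),

$$1-4\pi^2t\sigma^2\le\|P^tf\|_{L^2(\nu)}^2\le\alpha^2+\rho(t)^2(1-\alpha^2).$$

The second inequality splits $f$ into its mean and its centered part. Rearranging gives $(1-\alpha^2)(1-\rho(t)^2)\le4\pi^2t\sigma^2$. Optimizing over $t$,

$$1-\alpha^2\le4\pi^2\sigma^2/\gamma_{\rm ps}.\tag{8}$$

**The phase has small mean.** Take expectations in (7) with $t=1$. Stationarity and $\mathbb E[M_1\mid\xi_0]=0$ yield

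$$(e^{-2\pi\mathrm i\theta}-1)\,\nu(f)=\mathbb E\big[f(\xi_0)\big(e^{2\pi\mathrm ik^TM_1}-1-2\pi\mathrm i\,k^TM_1\big)\big].$$

The right side has modulus at most $2\pi^2\sigma^2$. Hence

$$\alpha^2\le\alpha\le\pi^2\sigma^2/|\sin\pi\theta|.\tag{9}$$

Adding (8) and (9) proves (4). ∎

## A.2 Proof of Theorem 2.3

Write $z=\tau/(N-1)$ and $r=\operatorname{tr}\Sigma_0/\operatorname{tr}\Sigma$, and note that $\operatorname{tr}\Sigma_0=(N-1)/N$. Taking traces in Definition 2.1 gives $s\le r$.

**The case $z\ge1/32$.** Apply (4) to $k=e_i$, using (F1) and $\sin(\pi/N)\ge2/N$. Every diagonal entry of $\Sigma$ is at least $(8\pi^2\tau+\pi^2N/2)^{-1}$. Therefore

$$r\le8\pi^2z+\frac{\pi^2}2\le1+\Big(8\pi^2+32\big(\tfrac{\pi^2}2-1\big)\Big)z\le1+205z.$$

**The case $z<1/32$.** With $\ell_t=\ell(\xi_t)$, the autocovariance expansion reads

$$\operatorname{tr}\Sigma=\frac{N-1}N+2\sum_{t\ge1}\Big(\mathbb P(\ell_0=\ell_t)-\frac1N\Big).\tag{10}$$

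Fix $t\ge1$, let $t_1=\lfloor t/2\rfloor$ and $t_2=\lceil t/2\rceil$, and set

$$f_i(\xi)=N\,\mathbb P(\ell_0=i\mid\xi_{t_1}=\xi),\qquad g_i(\xi)=N\,\mathbb P(\ell_t=i\mid\xi_{t_1}=\xi).$$

The Markov property gives $\mathbb P(\ell_0=\ell_t)=N^{-2}\sum_i\nu(f_ig_i)$.

By Bayes' rule, $f_i$ is the $\nu$-density of $\xi_{t_1}$ given $\ell_0=i$. Thus $\nu((1-f_i)_+)\le\Delta(t_1)$. Also, $N^{-1}\sum_i(1-g_i(\xi))_+$ is the total variation distance between $\mu$ and the conditional law of $\ell_t$. It is therefore at most $\Delta(t_2)$.

For nonnegative numbers $f,g$, we have $fg\ge1-(1-f)_+-(1-g)_+$. It follows that

$$\mathbb P(\ell_0=\ell_t)\ge\frac{1-\Delta(t_1)-\Delta(t_2)}N.$$

By (F1), $\sum_{t\ge1}(\Delta(t_1)+\Delta(t_2))\le4\sum_{t\ge0}\Delta(t)\le8\tau$. Substituting in (10) gives $\operatorname{tr}\Sigma\ge(N-1-16\tau)/N$. Hence $r\le(1-16z)^{-1}\le1+32z$.

**The construction.** Let $p=1-4^{-1/\tau}$. A state is a nonempty list of distinct labels, and its label is the last entry. If the list is not full, append a uniformly chosen unused label with probability $1-p$. Otherwise, and always when the list is full, restart from a uniformly chosen single label.

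The chain is irreducible and aperiodic. Every state restarts with probability at least $p$, so $\Delta(\tau)\le(1-p)^\tau=1/4$.

The epochs between restarts are i.i.d. Their length $B\le N$ satisfies $\mathbb P(B>j)=(1-p)^j$ for $j<N$. Given $B$, the count vector is the indicator of a uniform $B$-subset of $[N]$. It has mean $B\mu$ and covariance $\frac{B(N-B)}{N-1}\Sigma_0$. By (F2), $\Sigma=\Sigma_0/s$ with

$$s=\frac{(N-1)\mathbb EB}{\mathbb E[B(N-B)]}=1+\frac{\mathbb E[B(B-1)]}{\mathbb E[B(N-B)]}.$$

Now

$$\mathbb E[B(B-1)]=2\sum_{j=1}^{N-1}j(1-p)^j,\qquad\mathbb E[B(N-B)]\le(N-1)p\sum_{j=1}^{N-1}j(1-p)^{j-1}.$$

Consequently,

$$s-1\ge\frac{2(1-p)}{(N-1)p}=\frac2{(N-1)(4^{1/\tau}-1)}\ge\frac{2\tau}{3(N-1)},$$

because $4^t-1\le3t$ on $[0,1]$. ∎

## A.3 Proof of Theorem 2.4

### A.3.1 Construction for part (i)

Fix $A\in\mathcal R$ and let $\eta\to0$. Constants may depend on $\mu$ and $A$. We construct tokens with

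$$\Sigma'=\eta A+O(\eta^2),\qquad\gamma_{\rm ps}\ge(4\pi^2-o(1))\eta.\tag{11}$$

Part (i) then follows by taking $\eta=(1+\epsilon_\delta)\delta/(4\pi^2)$, where $\epsilon_\delta\downarrow0$ sufficiently slowly.

**Step 1: a discrete increment.** Let $q=\lceil1/\eta\rceil$. Take $Y\sim\mathcal N(0,\eta A)$ and an independent $U$ uniform on $[0,1)^m$. Put $\hat Y=Y\mathbb 1_{\{\|Y\|_1\le\mu_{\min}/4\}}$ and

$$X=q^{-1}\lfloor q(\mu'+\hat Y)+U\rfloor,$$

with the floor taken coordinatewise. Given $\hat Y$, the rounding error is centered, and its coordinates are at most $\eta$ in absolute value. The truncation is symmetric and changes $Y$ with probability $O(e^{-c/\eta})$. So for small $\eta$, the vector $X$ has finite support and

$$\mathbb EX=\mu',\qquad\operatorname{Cov}X=\eta A+O(\eta^2),\qquad\|X-\mu'\|_1\le\mu_{\min}/2.\tag{12}$$

Let $\Gamma=(q^{-1}\mathbb Z/\mathbb Z)^m$. We claim that there is $\lambda=1-2\pi^2\eta+O(\eta^2)$ such that

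$$|\mathbb E\chi(X)|\le\lambda\quad\text{for every nontrivial character }\chi\text{ of }\Gamma.\tag{13}$$

Define $X^\circ$ in the same way as $X$, with $Y$ in place of $\hat Y$. The function $F(z)=\chi(q^{-1}\lfloor qz\rfloor)$ on $(\mathbb R/\mathbb Z)^m$ has modulus one and mean zero. If $\zeta$ is uniform on this torus and independent of $Y$, the fractional part of $q\zeta$ is distributed as $U$. Parseval's identity therefore gives

$$\mathbb E\chi(X^\circ)=\mathbb E\big[F(\zeta+\mu'+Y)\overline{F(\zeta)}\big]=\sum_{k\ne0}|\hat F(k)|^2e^{2\pi\mathrm ik^T\mu'-2\pi^2\eta k^TAk}.$$

Since $A\in\mathcal R$, the modulus is at most $e^{-2\pi^2\eta}$. Replacing $X^\circ$ by $X$ changes the expectation by $O(e^{-c/\eta})$, uniformly in $\chi$. This proves (13).

**Step 2: the sampler.** Let $L=\lceil4N/\mu_{\min}\rceil$. Divide time into blocks whose lengths $B$ are i.i.d. uniform on $\{L,L+1\}$. For each block, let $Z$ be the sum of $B$ fresh copies of $X$.

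The sampler keeps a remainder $g\in\Gamma$, represented in $[0,1)^m$. It assigns to the current block the count vector $w\in\mathbb Z^N$ given by

$$w'=\lfloor g+Z\rfloor,\qquad w_N=B-\mathbf 1^Tw'.$$

When the block ends, $g$ is replaced by $g+Z-w'$. By (12), every entry of $w$ is at least $L\mu_{\min}/2-m\ge N$. The token realizes these counts by the tour in (F3).

The state is $(g,\omega)$, where $\omega=(B,Z,j)$ and $j\in\{1,\dots,B\}$ is the position in the block. The state determines the label and ranges over a finite set. The component $\omega$ is itself a Markov chain, with kernel $P_0$ and stationary law $\nu_0(B,Z,j)=\mathbb P(B,Z)/\mathbb EB$. At each step, $g$ is translated in $\Gamma$ by a function of $\omega$. Hence $\nu=\operatorname{Unif}(\Gamma)\otimes\nu_0$ is stationary and has full support.

**Step 3: the gap.** The space $L^2(\nu)$ is the orthogonal sum of the spaces $\chi\otimes L^2(\nu_0)$. Each is invariant under $P$, because

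$$P^t(\chi\otimes\phi)(g,\omega)=\chi(g)\,\mathbb E_\omega\Big[\chi\Big(\sum Z\Big)\phi(\omega_t)\Big].$$

Here the sum runs from the initial block up to, but excluding, the block containing time $t$.

Let $\chi$ be nontrivial and $t\ge2L+2$. Condition on all block lengths and on the value of $Z$ for the block containing $t$. The blocks strictly between the initial block and this one contain at least $t-2L-2$ independent copies of $X$. By (13),

$$|P^t(\chi\otimes\phi)|\le\lambda^{t-2L-2}P_0^t|\phi|.$$

So $P^t$ has norm at most $\lambda^{t-2L-2}$ on this subspace.

For the trivial character, observe that $(B,j)$ is a finite chain that does not depend on $\eta$. It is irreducible, and it is aperiodic because $\gcd(L,L+1)=1$. Once the initial block has ended, $Z$ has its stationary conditional law given $(B,j)$. Thus $P_0$ converges exponentially in total variation, uniformly in $\eta$. By (F1), the squared norm of $P_0^t$ on mean-zero functions is $O(e^{-ct})$.

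Taking $t=\lceil\eta^{-1/2}\rceil$, we obtain

$$\rho(t)^2\le\max\{O(e^{-ct}),\ \lambda^{2(t-2L-2)}\}=1-(4\pi^2+o(1))\eta t.$$

This proves the gap estimate in (11). It also gives $\rho(t)<1$. Since $\nu$ has full support, the chain is irreducible and aperiodic.

**Step 4: the covariance.** Start at the beginning of a block, and number the copies of $X$ consecutively. The remainders telescope, so $S_t'-\sum_{n\le t}X_n$ is bounded by a deterministic constant. By (12), the label law is $\mu$ and $\Sigma'=\operatorname{Cov}X$. This completes the proof of (11).

### A.3.2 Parts (ii) and (iii)

Let $k\in\mathbb Z^m\setminus\{0\}$. If $k^T\mu'$ were an integer $r$, then $\sum_{i\le m}(k_i-r)\mu_i-r\mu_N=0$. This contradicts the hypothesis of (ii). We may therefore apply (4) to $(k,0)$, obtaining

$$\frac{4\pi^2}\delta\,k^T\Sigma'k\ge\Big(1+\frac\delta{4|\sin(\pi k^T\mu')|}\Big)^{-1}.$$

Letting $\delta\to0$ gives $k^TAk\ge1$, which proves (ii).

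For (iii), let $c_\mu=\mu_{\min}(1-\mu_{\min})$. Applying (4) to $e_i$ with $\mu_i=\mu_{\min}$ gives

$$s\le c_\mu/\Sigma_{ii}\le4\pi^2c_\mu/\delta+O(1).$$

Conversely, let $k\in\mathbb Z^N$ be nonconstant, and let $I$ be one of its level sets. Then

$$k^T\Sigma_0k=\sum_{i<j}\mu_i\mu_j(k_i-k_j)^2\ge\mu(I)(1-\mu(I))\ge c_\mu.$$

Hence the positive definite matrix $\Sigma_0'/c_\mu$ belongs to $\mathcal R$. Part (i), applied to this matrix, gives tokens with $s=(1+o(1))4\pi^2c_\mu/\delta$. ∎

## A.4 Proof of Theorem 2.5

**Lower bound.** Consider a sampler with $t_{\rm mix}\le\tau$. For every state $\xi$, the laws $P^{\tau+1}(\xi,\cdot)$ and $P^\tau(\xi,\cdot)$ are within total variation distance $1/2$.

Draw $\xi_0=\tilde\xi_0$ from $\nu$. Given this state, couple $\xi_{\tau+1}$ and $\tilde\xi_\tau$ maximally, and fill in each path according to its conditional law given its endpoints. Each path is then a stationary copy of the chain, and the event $H=\{\xi_{\tau+1}=\tilde\xi_\tau\}$ has probability at least $1/2$.

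The integer vector $v=S_{\tau+1}-\tilde S_\tau$ satisfies $\mathbf 1^Tv=1$ and $\|v\|_\infty\le\tau+1$. On $H$, the terms involving $u$ in (6) cancel. Since $G\mu=0$, we have $Gv=G(M_{\tau+1}-\tilde M_\tau)$ there. Thus

$$\tfrac12\psi_G(\tau+1)^2\le\mathbb E\|G(M_{\tau+1}-\tilde M_\tau)\|^2\le2(2\tau+1)\operatorname{tr}(G\Sigma G^T).$$

As $2\tau+1\le3\tau$, the second inequality of the theorem follows.

**Construction.** Let $v$ attain $\psi_G(\tau+1)$. Set $L=N(\tau+2)$ and $T=NL\ge12$. Use i.i.d. blocks with count vector

$$w=J_0\mathbf 1+J_1v,$$

where $J_0$ is uniform on $\{L,\dots,2L\}$ and $J_1$ is independently uniform on $\{-N,\dots,N\}$. Every entry of $w$ is at least $N$, so (F3) realizes each block on the graph. The state is $(w,j)$, with $j$ the position in the block.

The block length is $B=NJ_0+J_1$. We have $\mathbb Ew=\mu\,\mathbb EB$, $\mathbb EB\ge T$ and $G(w-B\mu)=J_1Gv$. By (F2), the label law is $\mu$ and

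$$\operatorname{tr}(G\Sigma G^T)\le\frac{N^2\|Gv\|^2}T\le\frac{\psi_G(\tau+1)^2}\tau.$$

**Mixing time.** We have $B\le3T$. Each integer in $[T,2T]$ is taken by $B$ with probability at least $((2N+1)(L+1))^{-1}\ge1/(3T)$.

Fix an integer $t\in[3T,7T]$, and choose $k\in\{2,3,4\}$ with $t/k\in[9T/8,15T/8]$. At least $\lfloor T/12\rfloor\ge T/24$ integers lie within $T/24$ of $t/k$. Any $k-1$ such integers leave a remainder in $[T,2T]$ when subtracted from $t$. Hence $k$ fresh blocks have total length $t$ with probability at least

$$(T/24)^{k-1}(3T)^{-k}\ge c/T,$$

where $c>0$ is absolute.

From any initial state, the current block ends at some time $t_0\in[0,3T)$. For $1\le j\le T$, the number $7T-j-t_0$ lies in $[3T,7T]$. So a block ends at time $7T-j$ with probability at least $c/T$, and the next block is fresh. For every $\xi$ and every possible count vector $w$ of length at least $T$, this gives

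$$P^{7T}(\xi,(w,j))\ge\frac cT\,\mathbb P(w),\qquad1\le j\le T.$$

The right side has total mass $c\,\mathbb P(B\ge T)\ge c/3$. The chain is irreducible, and by (F1) it is aperiodic with $t_{\rm mix}=O(T)$. Since $T\le3N^2\tau$, the first inequality of the theorem follows. ∎

## A.5 Proofs of Propositions 3.1 and 3.2

### A.5.1 Proof of Proposition 3.1

The kernel of $G$ is $\mathbb R\mu$, and the range of $D$ is $\mathbf 1^\perp$. So $GD$ is injective. The function $A\mapsto\operatorname{tr}(GDAD^TG^T)$ therefore has compact sublevel sets in the positive semidefinite cone, and it attains a positive minimum on $\mathcal R$.

Theorem 2.4(i) gives the upper bound. For any sequence of nearly optimal samplers with $\delta\to0$, the matrices $4\pi^2\Sigma'/\delta$ are then bounded. All their limit points lie in $\mathcal R$ by Theorem 2.4(ii), which gives the lower bound. ∎

### A.5.2 Proof of Proposition 3.2

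The matrix multiplying $G_x$ in (5) is invertible, so $\psi_G$ and $\psi_{G_x}$ agree up to constant factors. Part (i) is now immediate from Theorem 2.5. For part (ii), it suffices to show that for almost every $G_x$,

$$\psi_{G_x}(R)=R^{-\kappa+o(1)},\qquad\kappa=(m-d)/d.\tag{14}$$

Indeed, Theorem 2.5 and monotonicity of $\mathcal E_G$ then give $\mathcal E_G(\tau)=\tau^{-1-2\kappa+o(1)}$. We derive (14) by the classical Borel–Cantelli and transference arguments; see Cassels (1957).

Integer vectors with sum one have the form $v=e_N+Dz$ with $z\in\mathbb Z^m$. For these, $G_xv=G_xD(z-\mu')$, and $\|v\|_\infty$ is comparable to $1+\|z\|$. The map $G_x\mapsto G_xD$ is a linear bijection from $\{G_x:G_x\mu=0\}$ onto $\mathbb R^{d_1\times m}$.

If $d_1\ge m$, then $G_xD$ is injective almost everywhere. Since $\mu'\notin\mathbb Z^m$, the function $\psi_{G_x}$ is bounded above and away from zero, which proves (14).

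Now let $d=d_1<m$. Almost everywhere, $G_xD$ is an invertible matrix times $[\,I\ \ \Theta\,]$, with $\Theta\in\mathbb R^{d\times(m-d)}$. By Fubini's theorem it suffices to treat almost every $\Theta$. Split $z=(z_1,z_2)$ and $\mu'=(\mu_1',\mu_2')$ into $d$ and $m-d$ coordinates, and put $\Lambda(z)=z_1+\Theta z_2$. Fix $\epsilon>0$.

**Lower bound in (14).** For integer $z_2$, each coordinate of $z_2-\mu_2'$ has absolute value at least $1/N$. Within any fixed cube, the set of $\Theta$ satisfying

$$\operatorname{dist}\big(\Theta(z_2-\mu_2')-\mu_1',\ \mathbb Z^d\big)\le r$$

therefore has measure $O(r^d)$, uniformly in $z_2$. With $r=(1+\|z_2\|)^{-\kappa-\epsilon}$, these measures are summable over $z_2$. Also, the distance vanishes only on a null set. By Borel–Cantelli, for almost every $\Theta$ there is $c>0$ such that

$$\|\Lambda(z-\mu')\|\ge c(1+\|z\|)^{-\kappa-\epsilon}\qquad\text{for all }z\in\mathbb Z^m.$$

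**Upper bound in (14).** The same argument applied to $\Theta^T$ shows that, for almost every $\Theta$, there is $c>0$ such that

$$\|k_2-\Theta^Tk_1\|\ge c\|k_1\|^{-1/\kappa-\epsilon}\qquad(k_1\in\mathbb Z^d\setminus\{0\},\ k_2\in\mathbb Z^{m-d}).\tag{15}$$

For $R\ge1$, define $r$ by $Rr^{1/\kappa+\epsilon}=1$. Consider the mutually dual lattices

$$\mathcal L=\{(\Lambda(z)/r,\ z_2/R):z\in\mathbb Z^m\},\qquad\mathcal L^*=\{(rk_1,\ R(k_2-\Theta^Tk_1)):k\in\mathbb Z^m\}.$$

Every nonzero vector of $\mathcal L^*$ has length at least $\min\{1,c\}$. This is clear if $k_1=0$ or $\|k_1\|\ge1/r$, and it follows from (15) otherwise.

By (F4), the covering radius of $\mathcal L$ is bounded uniformly in $R$. Approximating the point $(\Lambda(\mu')/r,\mu_2'/R)$ gives $z\in\mathbb Z^m$ with $\|\Lambda(z-\mu')\|=O(r)$ and $\|z_2\|=O(R)$. It follows that $\|z\|=O(R)$ as well. Letting $\epsilon\to0$ along a sequence proves (14). The proof for $V_y$ is identical. ∎

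## A.6 Useful Theoretical Results

**(F1) Mixing estimates** (Levin and Peres, 2017; Paulin, 2015). For a finite irreducible aperiodic chain, $\Delta$ is nonincreasing and

$$\Delta(t)\le2^{-\lfloor t/t_{\rm mix}\rfloor},\qquad\rho(t)^2\le2\Delta(t),\qquad\gamma_{\rm ps}\ge\frac1{2t_{\rm mix}}.$$

For the middle inequality, note that $\rho(t)^2$ is an eigenvalue of $(P^t)^*P^t$ with a real nonconstant eigenfunction. The operator $P^t$ multiplies oscillations by at most $2\Delta(t)$, and the Markov operator $(P^t)^*$ does not increase them.

We also use Doeblin's bound. If all rows of $P^t$ dominate a common measure of mass $\epsilon$, then $\Delta(jt)\le(1-\epsilon)^j$.

**(F2) Independent blocks.** Suppose the labels form i.i.d. blocks of bounded length $B$, with count vector $w$ satisfying $\mathbb Ew=\mu\,\mathbb EB$. Then the label law is $\mu$ and

$$\Sigma=\mathbb E[(w-B\mu)(w-B\mu)^T]/\mathbb EB.$$

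Indeed, $S_t-t\mu$ differs by a bounded amount from the sum of $w-B\mu$ over all blocks up to the one containing time $t$. The index of that block is a bounded stopping time with mean $t/\mathbb EB+O(1)$, so Wald's identities apply.

**(F3) Tours with prescribed counts.** Fix a spanning tree of a connected graph on $[N]$. Its depth-first traversal, with the final return to the root omitted, visits each vertex between $1$ and $N-1$ times. By waiting at first visits, it realizes any integer count vector whose entries are all at least $N$. Such tours can be concatenated, because each starts at the root and ends at a neighbor of the root.

**(F4) Transference** (Banaszczyk, 1993). For a full-rank lattice in $\mathbb R^m$, the product of its covering radius and the length of a shortest nonzero dual vector is at most $m/2$.
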